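\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Time--Memory Trade-Offs for the Helmholtz Matrix-Vector Multiplication in a Volume}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Time--Memory Trade-Offs for the Helmholtz Kernel}
\institute{}
\maketitle

\begin{abstract}
How much working memory does a fast multiplication with a Helmholtz kernel matrix need? We consider $N$ sources and $N$ targets that are spread evenly in a cube and resolve the wave number $\kappa$. The input is read-only, the output cannot be read back, and the relative mean square error is fixed. Up to logarithmic factors, the optimal cost with memory $M$ is $N(1+\kappa^3M^{-3/2})$ if each output entry is written once. It is $N(1+\kappa M^{-1/2})$ if the output may be accumulated from increments without large cancellations. The lower bounds include nonlinear and adaptive deterministic algorithms, and a directional method attains them. For linear algorithms that are stable in this sense together with their transposes, we determine the complete trade-off between reads, updates and memory.
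\keywords{Helmholtz \and Fast multipole method \and Time--space trade-off.}
\end{abstract}

\section{Introduction}
We study the memory that is needed to compute $g\approx Av$ for the matrix $A\in\mathbb{C}^{N\times N}$ given by
\begin{equation}\label{eq:A}
A[j,k]=f(x_j-y_k),\qquad f(z)=\frac{\exp(i\kappa|z|)}{4\pi|z|},\qquad f(0):=0 .
\end{equation}
Here $\kappa\ge1$ is the wave number, and the targets $P_T=\{x_j\}_{j=1}^N$ and sources $P_S=\{y_k\}_{k=1}^N$ lie in $[0,1)^3$. We assume that the points are spread through the volume and that $\kappa=\Oh(N^{1/3})$, see \eqref{eq:as1}--\eqref{eq:as3}.

In this setting the product can be approximated in almost linear time by the high frequency fast multipole method (FMM) \cite{cecka,rokhlin} or by directional methods \cite{engquistying,messner}. Efforts to reduce the memory of such methods have largely concerned the representation of the operator, see, e.g., \cite{boerm,bramas}. Of and Watschinger \cite[Thm.~3]{ow} proved that on congruent uniform box cluster trees only $\Oh(N^{2/3}\log N)$ coupling matrices are distinct. They also observed that the total storage does not become sublinear, because the list of blocks is kept. Moreover, their algorithm holds the expansion coefficients of all boxes at once. This leads to the question of the present paper. Can the \emph{whole} multiplication run in sublinear memory, apart from the points and the two vectors, and at what cost?

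For exact products, time--space trade-offs are classical. Building on \cite{borodin}, Yesha \cite{yesha} and Abrahamson \cite{abrahamson} showed that time times space is $\Omega(N^2)$ for the discrete Fourier transform. The latter work covers all matrices whose wide submatrices have large rank, and \cite{beame} extends it to quantum algorithms. Exact ranks do not govern approximate products, and we will see that the bound $\Omega(N^2)$ fails for the approximation of \eqref{eq:A}. Lower bounds for the numerical ranks of single Helmholtz blocks are given in \cite{engquistzhao}, but they do not quantify what an algorithm gains by reading its input repeatedly. We know of no earlier sharp trade-off for the Helmholtz kernel.

We consider algorithms with memory $M$ that make $\rho N$ reads of $v$ and $\omega N$ additive updates of $g$, and that cannot read $g$. We call such an algorithm stable if its increments do not cancel strongly (Def.~\ref{def:stable}). For any fixed relative error less than one, and up to logarithmic factors, we show that the attainable parameters are those with
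\begin{equation}\label{eq:main}
\rho\,\omega\,\min\{\rho,\omega\}\;\ge\;\bigl(\kappa^2/M\bigr)^{3/2}.
\end{equation}
For $\omega\le\rho$ the necessity of \eqref{eq:main} is proved for all stable deterministic algorithms, including nonlinear and adaptive ones. If each output entry is written once, stability is automatic, so this case needs no hypothesis on the arithmetic. For $\omega>\rho$ necessity is proved for linear algorithms with a stable transpose. For $\kappa\asymp N^{1/3}$ it follows that memory $N^{2/3}$ is necessary and sufficient for a stable multiplication in almost linear time. With polylogarithmic memory the optimal cost is $N^2$ for a write-once output and $N^{4/3}$ for a stably accumulated one, again up to logarithms.

The method is derived in Sect.~\ref{sec:method}. It combines diagonal translation operators \cite{rokhlin} with a decomposition into cones and tubes, which is familiar from harmonic analysis \cite{fefferman} and related to the ray propagation FMM \cite{wagner}. The apertures and tube sizes are chosen from the available memory. Sect.~\ref{sec:analysis} contains the upper and lower bounds. The latter cut a computation into phases as in \cite{borodin}. In place of ranks they use a discrete variant of the Stein--Tomas inequality for orthonormal systems due to Frank and Sabin \cite[Thm.~4]{frank}, which we prove directly. Sect.~\ref{sec:example} specializes the results to the test problem of \cite{ow}.

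\section{Derivation of a Directional Method with Small Memory}\label{sec:method}
The method has two real parameters $m,w\ge1$ with $mw\le\kappa$ and an integer order $p\ge4$. It will use about $m^2$ words of memory and about $w$ updates per target.

\subsection{Cells}\label{sec:cells}
Let $N\ge2$ and let $h$ be the largest power of two with $h\le N^{-1/3}$. A half-open dyadic cube of side $h$ is called a \emph{cell}. Both point sets are given in read-only memory in the depth-first order of the infinite uniform octree. Hence the points in any dyadic cube are consecutive, and binary search finds them.

A box of any orientation with sides $s_1,s_2,s_3$ meets $\Oh(\prod_i(1+s_i/h))$ cells. They can be enumerated with $\Oh(1)$ words and $\Oh(1)$ operations per cell by three nested loops, since by convexity each loop runs over an interval whose ends solve linear programs of fixed size. In this way we find the points of a box without storing a tree.

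\subsection{Partitioning of the Kernel}
Let $e(t)=\exp(-1/t)$ for $t>0$ and $e(t)=0$ otherwise, and set
\[
\chi(r):=\frac{e(2-|r|)}{e(2-|r|)+e(|r|-1)} .
\]
This function equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and is nonincreasing in $|r|$. For $R\in\{2h,4h,\dots,2\}$ the function $\chi_R(r):=\chi(r/R)-\chi(2r/R)$, $r\ge0$, is nonnegative and supported in $[R/2,2R]$. To each $R$ we assign
\begin{itemize}
\item the \emph{aperture} $\theta$, the smallest power of two with $\theta^2\ge\min\{1,2/(wR)\}$,
\item the \emph{length} $\ell$, the largest power of two with $\ell\le R$ and $\mu:=\kappa\theta^2\ell\le m$.
\end{itemize}
If $\theta=1$, we use the single direction $D_R=\{e_3\}$ and set $\psi_{e_3}=1$. Otherwise we divide the faces of $[-1,1]^3$ into squares of side $\theta$ and let $D_R$ consist of their $24\theta^{-2}$ normalized midpoints, as in \cite[Alg.~3]{ow}. Every unit vector is within distance $\theta$ of $D_R$, and a ball of radius $4\theta$ contains $\Oh(1)$ directions. With $\hat z=z/|z|$ we set
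\[
\psi_c(z):=\frac{\chi(|\hat z-c|/\theta)}{\sum_{c'\in D_R}\chi(|\hat z-c'|/\theta)},\qquad c\in D_R .
\]
The denominator is at least one. For $|z|\le2$ we obtain the splitting
\begin{equation}\label{eq:split}
f(z)=\chi(|z|/h)f(z)+\sum_R\sum_{c\in D_R}F_{R,c}(z),\qquad F_{R,c}(z):=\chi_R(|z|)\psi_c(z)f(z),
\end{equation}
by a nonnegative partition of unity. We call the first term the nearfield and the terms $F_{R,c}$ the \emph{pieces}.

For a fixed piece let $Q$ be a rotation with $Qe_3=c$, where $Q=I$ if $\theta=1$, and let $\Phi:=\ell\,Q\operatorname{diag}(\theta,\theta,1)$. The \emph{tiles} of the piece are the images under $\Phi$ of the half-open unit cubes of the integer lattice. On the support of $F_{R,c}$ we have $|z|\le2R$ and $|\hat z-c|\le2\theta$, so $\|\Phi^{-1}z\|_\infty\le4R/\ell$. A target tile $t$ therefore interacts only with the source tiles
\begin{equation}\label{eq:offsets}
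s=t-\Phi a,\qquad a\in\mathbb{Z}^3,\quad\|a\|_\infty\le5R/\ell .
\end{equation}

\subsection{A Plane Wave Approximation}
For an offset $a\in\mathbb{Z}^3$ we define
\[
G_a(u):=F_{R,c}(\Phi u)\,e^{-i\kappa\ip{\Phi u}{c}}\prod_{j=1}^3\chi(u_j-a_j).
\]
It is supported in $a+[-2,2]^3$. Let $\hat G_a(\nu)$, $\nu\in\mathbb{Z}^3$, be its Fourier coefficients on $a+[-\pi,\pi]^3$. For $x\in t$ and $y\in t-\Phi a$ we have $\Phi^{-1}(x-y)\in a+(-1,1)^3$, and thus
\begin{equation}\label{eq:series}
F_{R,c}(x-y)=\sum_{\nu\in\mathbb{Z}^3}e^{i\ip{\xi_\nu}{x}}\,\hat G_a(\nu)\,e^{-i\ip{\xi_\nu}{y}},\qquad\xi_\nu:=\kappa c+\Phi^{-T}\nu .
\end{equation}
Only wave vectors near the sphere $|\xi|=\kappa$ matter. We measure the deviation by
\[
q(\nu):=(\theta\ell)^2\bigl(|\xi_\nu|^2-\kappa^2\bigr)=\nu_1^2+\nu_2^2+\theta^2\nu_3^2+2\mu\nu_3 .
\]

\begin{lemma}\label{lem:waves}
There is an absolute constant $c_0\ge1$ with the following property. Let $n$ be the smallest power of two with $n\ge2c_0(1+\mu)p^6$ and let
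\[
\Sigma:=\{\nu\in\mathbb{Z}^3:\|\nu\|_\infty\le n,\ |q(\nu)|\le n\}.
\]
Then $\#\Sigma=\Oh(n^2)$, and $\sum_{\nu\notin\Sigma}|\hat G_a(\nu)|=\Oh(n^32^{-p}/R)$ for all $a$.
\end{lemma}

\begin{proof}
For fixed $\nu_3$ the number $\nu_1^2+\nu_2^2$ is confined to a subinterval of $[0,2n^2]$ of length at most $2n$. A disc of radius $r$ contains $\pi r^2+\Oh(r+1)$ lattice points, so there are $\Oh(n)$ such pairs $(\nu_1,\nu_2)$. This proves the first claim.

Call a function \emph{regular} if its derivatives of each order $j$ are bounded by $C^{j+1}(j!)^2$ at all points under consideration, with an absolute constant $C$. This Gevrey class contains $\chi$, $\chi(|\cdot|)$ and fixed analytic functions on compact sets. It is closed under differentiation, sums, products and composition.

Write $z=\Phi u$ and $\zeta=(\ell/R)u$. On the support of $G_a$ we have $\|\zeta\|_\infty\le4$ and
\[
r:=|z|/R=(\theta^2\zeta_1^2+\theta^2\zeta_2^2+\zeta_3^2)^{1/2}\in[1/2,2].
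\]
So $r$ and $1/r$ are regular functions of $\zeta$. The same holds for $\phi:=(r-\zeta_3)/\theta^2$. This is clear if $\theta\ge1/2$. Otherwise $\zeta_3\ge r/2$, and we use $\phi=(\zeta_1^2+\zeta_2^2)/(r+\zeta_3)$. It follows that $Q^T(\hat z-c)/\theta=(\zeta_1,\zeta_2,-\theta\phi)/r$ is regular, and hence so is $\psi_c$. Since $\ell\le R$, all these functions are regular in $u$ as well. Thus
\[
R\,G_a(u)=e^{i\kappa(|z|-\ip{z}{c})}\,b(u)
\]
with a regular function $b$ supported in $a+[-2,2]^3$. The phase equals $\kappa R\theta^2\phi(\zeta)$, and its gradient with respect to $u$ is $\mu(\nabla\phi)(\zeta)$.

We now integrate by parts in the integral defining $\hat G_a(\nu)$. Up to a factor of modulus one, multiplication by $\nu_j$ replaces $b$ by $\mathcal{D}_jb$, where $\mathcal{D}_j=\partial_{u_j}+i\mu(\partial_j\phi)(\zeta)$. Likewise, multiplication by $q(\nu)$ replaces $b$ by $\mathcal{D}b$, because
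\begin{gather*}
(\theta\ell)^2(\Delta_z+\kappa^2)\bigl(e^{i\kappa|z|}b\bigr)=e^{i\kappa|z|}\,\mathcal{D}b,\\
\mathcal{D}:=\partial_{u_1}^2+\partial_{u_2}^2+\theta^2\partial_{u_3}^2+\frac{2i\mu}{r}\Bigl(\ip{\zeta}{\nabla_u}+\frac{\ell}{R}\Bigr).
\end{gather*}
The coefficients of these four operators are $1+\mu$ times regular functions. By the Leibniz rule, the $p$-th power of any of them applied to $b$ is a sum of at most $(Cp^2)^p$ products. Each product has $p+1$ factors and carries at most $2p$ derivatives, so it is bounded by $(C(1+\mu))^p((2p)!)^2$. The sum is therefore at most $(c_0(1+\mu)p^6)^p$ for a suitable $c_0$, and
\[
|\hat G_a(\nu)|\le\frac1R\Bigl(\frac{n}{2\max\{\|\nu\|_\infty,|q(\nu)|\}}\Bigr)^p .
\]
For $\nu\notin\Sigma$ this is at most $R^{-1}2^{-p}\min\{1,(n/\|\nu\|_\infty)^4\}$. Summation over $\nu$ completes the proof. \qed
\end{proof}

Truncating \eqref{eq:series} to $\Sigma$ gives the block approximation $L_tC_aL_s^*$. Here $L_t[j,\nu]=\exp(i\ip{\xi_\nu}{x_j})$ for $x_j\in t$, the matrix $L_s$ is defined analogously, and the coupling matrix $C_a$ is diagonal. We compute its entries from $G_a$ by the trapezoidal rule with $(4n)^3$ nodes. The elements of $\Sigma$ are distinct modulo $4n$, so the aliasing errors add up to at most the tail in Lemma~\ref{lem:waves}. Since $\Sigma$ does not depend on $a$, the contributions of all source tiles can be collected in one vector of length $\Oh(n^2)$.

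\subsection{Evaluation of the Expansions}\label{sec:eval}
A nonuniform FFT on a whole tile would need $n^3$ words. We avoid this by working on smaller boxes. Let $\sigma$ be the smallest power of two with $\sigma\ge n^{-1/3}$ and let $n'=\sigma n$, so that $(n')^3=\Oh(n^2)$. We divide a tile into $\sigma^{-3}\le n$ congruent \emph{subtiles} and treat them one after the other by the Taylor method of \cite{anderson}.

On a subtile we have $\Phi^{-1}x=u_0+\sigma\eta$ with $\eta\in[0,1)^3$. Up to unimodular row and column factors, the entries of $L_t$ are $\exp(i\sigma\ip{\nu}{\eta})$. Write $\sigma\nu=2\pi\nu'+\nu''$ and $\eta=\eta'/n'+\eta''$ with $\nu',\eta'\in\mathbb{Z}^3$, $\|\nu''\|_\infty\le\pi$ and $\|\eta''\|_\infty\le1/n'$. Then
\[
e^{i\sigma\ip{\nu}{\eta}}=e^{2\pi i\ip{\nu'}{\eta'}/n'}\exp\bigl(i\ip{2\pi\nu'/n'}{n'\eta''}+i\ip{\nu''}{\eta}\bigr).
\]
The last exponent is $i$ times an inner product of two bounded vectors in $\mathbb{R}^6$. The Taylor polynomial of degree $p$ of the last factor thus has $\Oh(p^6)$ separable terms and error $\Oh(2^{-p})$. For each term we add the weighted coefficients into an array indexed by $\nu'$ modulo $n'$ and apply an FFT of size $(n')^3$. After that, the value at a point of the subtile is a combination of one entry from each array.

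Once the points are located, $L_t$ is thus applied with $p^{\Oh(1)}n^2$ words and $p^{\Oh(1)}(n^3+\#(P_T\cap t))$ operations, and each result is produced once. The adjoint procedure applies $L_s^*$ and reads each entry of $v$ in $s$ once. It also evaluates the trapezoidal sums for $C_a$ in $p^{\Oh(1)}n^3$ operations, because their nodes lie in $\Oh(1)$ unit cubes and the values of $G_a$ can be generated when needed.

\subsection{Main Algorithm}
Alg.~\ref{alg:main} combines these steps. It keeps one coefficient vector $\tilde g$ and recomputes all source expansions and coupling matrices.

\begin{algorithm}[ht]
\caption{Directional multiplication $g\approx Av$ with small memory}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{input}: Sorted points, vector $v$, parameters $m$, $w$, $p$. Initially $g=0$.
\For{$j=1,\dots,N$}
  \State Update $g_j\mathrel{+}=\sum_{k:\,|x_j-y_k|<2h}\chi(|x_j-y_k|/h)A[j,k]\,v_k$.
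\EndFor
\For{all $R\in\{2h,4h,\dots,2\}$ and $c\in D_R$}
  \State List the set $\Sigma$.
  \For{all tiles $t$ that meet the unit cube}
    \State Set $\tilde g=0\in\mathbb{C}^\Sigma$.
    \For{all $s=t-\Phi a$ as in \eqref{eq:offsets}}
      \State Compute $C_a$ and set $\tilde g\mathrel{+}=C_aL_s^*\,v|_s$.
    \EndFor
    \State Update $g|_t\mathrel{+}=L_t\tilde g$.
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Implementation Details}\label{sec:details}
For $w=1$ we can arrange that each $g_j$ is written only once. In this case there are $\Oh(\log N)$ pieces, and all tiles and subtiles are dyadic cubes. We visit the targets in their given order. For every piece we keep the vector $\tilde g$ of the current tile and the arrays of the current subtile, and recompute them when the tile or subtile changes. No dyadic cube is entered twice. At each target we add the nearfield to the values of all pieces and write the sum.

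The roles of reads and updates can also be exchanged. To this end we make the loop over $s$ the outer one, compute $L_s^*v|_s$ once, and add $L_tC_aL_s^*v|_s$ to $g|_t$ for every offset $a$.

\section{Complexity Analysis}\label{sec:analysis}
We first fix the assumptions and the models of computation. Then we bound the cost of Alg.~\ref{alg:main} in Thm.~\ref{thm:upper}, prove the lower bound in Thm.~\ref{thm:lower}, and combine both in Thm.~\ref{thm:summary}.

We assume that there are positive constants $n_{\max}$, $c_{\mathrm{sep}}$ and $c_{\mathrm{geo}}$ such that
\begin{gather}
\text{every cell contains at most $n_{\max}$ points of $P_T$ and of $P_S$},\label{eq:as1}\\
|x_j-y_k|\ge c_{\mathrm{sep}}h\quad\text{whenever }x_j\ne y_k,\label{eq:as2}\\
1\le\kappa\le c_{\mathrm{geo}}N^{1/3}.\label{eq:as3}
\end{gather}
Condition \eqref{eq:as1} makes the points occupy a fixed fraction of the cells, \eqref{eq:as2} keeps them away from the singularity, and \eqref{eq:as3} corresponds to the resolution condition of \cite{ow}. The constants in $\lesssim$, $\asymp$ and $\Oh$ may depend on these three numbers. Counting points in dyadic shells gives
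\begin{equation}\label{eq:frob}
\sum_{k:\,|x_j-y_k|\le r}|A[j,k]|^2\lesssim N(r+h),\qquad\|A\|_F\asymp N .
\end{equation}
For the lower bound on the Frobenius norm, note that each row has at most one entry of modulus less than $1/(4\pi\sqrt3)$.

An algorithm starts with $g=0$. It accesses the vectors only by \emph{reads} of an entry of $v$ and by \emph{updates}, which add a number to an entry of $g$. Reading $g$ is excluded, since $g$ could then serve as working memory.

\begin{definition}\label{def:models}
A \emph{linear scheme} with memory $M\ge1$ has a state $z\in\mathbb{C}^M$, initially zero. It executes a fixed sequence of steps of the forms
\[
z\leftarrow Hz,\qquad z\leftarrow z+v_k\,d\quad\text{(read)},\qquad g_j\leftarrow g_j+d^Tz\quad\text{(update)},
\]
with arbitrary $H\in\mathbb{C}^{M\times M}$ and $d\in\mathbb{C}^M$ in each step.

A \emph{finite machine} with memory $M\ge\ln N$ has at most $2^M$ configurations, one of which is initial, and halts on all inputs $v\in\{-1,1\}^N$. In each configuration it halts, or reads an entry and branches on its value, or makes an update and moves on. The index, the increment and the successors are arbitrary functions of the configuration.

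An \emph{algorithm} is either of these. It has \emph{type} $(\rho,\omega)$, where $\rho,\omega\ge1$, if it always makes at most $\rho N$ reads and $\omega N$ updates. We call $(\rho+\omega)N$ its cost.
\end{definition}

Finite machines are branching programs in the sense of \cite{borodin}, with additive output. They include all deterministic programs with $M$ bits of internal state. Internal computations and read-only tables depending on $A$ are free in both models.

A linear scheme computes $g=\tilde Av$ for some matrix $\tilde A$. Its \emph{transpose} is obtained by reversing the sequence, replacing each $H$ by $H^T$, and exchanging reads and updates. It computes the product with $\tilde A^T$ and has type $(\omega,\rho)$.

\begin{definition}\label{def:stable}
Let $v$ be uniformly distributed on $\{-1,1\}^N$, so that $\E\|Av\|_2^2=\|A\|_F^2$. An algorithm has \emph{accuracy} $\varepsilon\in(0,1)$ if
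\[
\E\|g-Av\|_2^2\le\varepsilon^2\|A\|_F^2 .
\]
Given $K\in\mathbb{N}$, let $g^{(i)}$ be the change of $g$ caused by the updates with numbers $(i-1)K+1,\dots,iK$. The algorithm is \emph{$\Lambda$-stable}, where $\Lambda\ge1$, if for every $K$
\[
\sum_i\E\|g^{(i)}\|_2^2\le\Lambda^2\|A\|_F^2 .
\]
It is \emph{write-once} if it updates each entry of $g$ at most once.
\end{definition}

\begin{remark}\label{rem:stable}
Every write-once algorithm of accuracy $\varepsilon$ is $2$-stable, since $\sum_i\|g^{(i)}\|_2^2=\|g\|_2^2$. In a linear scheme, $\tilde A[j,k]$ is a sum of contributions, one for each pair of a read of $v_k$ and an update of $g_j$. Let $A^{\mathrm{abs}}[j,k]$ be the sum of their moduli. If $\|A^{\mathrm{abs}}\|_F\le\Lambda\|A\|_F$, then the scheme and its transpose are $\Lambda$-stable.
\end{remark}

In the next theorem, $\Ot$ hides a fixed power of $\log(2N/\varepsilon)$. A word holds one number. Arithmetic operations, comparisons, rounding to an integer and elementary functions count as one operation each.

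\begin{theorem}\label{thm:upper}
Assume \eqref{eq:as1}--\eqref{eq:as3}. Let $0<\varepsilon<1$ and $m,w\ge1$ with $mw\le\kappa$. For a suitable $p\asymp\log(2N/\varepsilon)$, Alg.~\ref{alg:main} is a linear scheme with $\|\tilde A-A\|_F\le\varepsilon\|A\|_F$, and it is $2$-stable together with its transpose. It needs no precomputed tables. It uses $\Ot(m^2)$ words and $\Ot(N\kappa^3m^{-3}w^{-2})$ operations, and its type satisfies
\begin{equation}\label{eq:type}
\rho\lesssim\frac{\kappa^3}{m^3w^2}+\log N,\qquad\omega\lesssim w+\log N .
\end{equation}
For $w=1$ it can be made write-once. The same bounds can also be attained with $\rho$ and $\omega$ exchanged. Each variant can be realized by a $2$-stable finite machine of accuracy $\varepsilon$ with memory $\Ot(m^2)$.
\end{theorem}

\begin{proof}
The definitions of $\theta$ and $\ell$ give
\begin{equation}\label{eq:par}
\theta^{-2}\le\max\{1,wR/2\},\qquad\theta^2R\le8/w,\qquad R/\ell\le\max\{1,2\kappa\theta^2R/m\}.
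\end{equation}
The nearfield needs $\Oh(N)$ reads and updates. Each piece updates every target once and reads every source $\Oh((R/\ell)^3)$ times. There are $\Oh(\theta^{-2})$ pieces for each $R$, and the bound for $\omega$ follows. The values $R\ge2/w$ account for $\Oh(w)$ pieces, each with $R/\ell\le16\kappa/(mw)$. Each $R<2/w$ has one piece, with $(R/\ell)^3\le1+(2\kappa R/m)^3$. Summation yields the bound for $\rho$.

To count operations we show that the tiles are not too thin, namely
\begin{equation}\label{eq:thick}
\theta\ell\gtrsim(1+\mu)h .
\end{equation}
By \eqref{eq:as3} we have $\theta\ell=\mu/(\kappa\theta)\gtrsim\mu h$. If $\ell<R$, then $\mu>1/2$ and \eqref{eq:thick} follows. If $\ell=R$, we use in addition $(\theta\ell)^2\ge\min\{R^2,2R/w\}\gtrsim h^2$, which holds because $w\le\kappa$.

Let $V=\theta^2\ell^3$ be the volume of a tile. By \eqref{eq:thick}, $NV\gtrsim(1+\mu)^3$, and hence $n^3=\Ot(NV)$. Also by \eqref{eq:thick}, all sides of a subtile are $\gtrsim h/p^2$. The points in all subtiles of a tile are therefore located in $\Ot(NV)$ operations by Sect.~\ref{sec:cells}. By Sect.~\ref{sec:eval}, a pair $(t,s)$ then costs $\Ot(NV)$ operations. The unit cube meets $\Oh(1/V)$ tiles, which are enumerated in the same way as cells. So a piece costs $\Ot(N(R/\ell)^3)$ operations, and we sum as before. The memory is $\Ot(n^2)=\Ot(m^2)$. The variants in Sect.~\ref{sec:details} obey the same estimates, where the write-once variant needs an additional factor $\Oh(\log N)$ in memory.

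We turn to the error. We have $|G_a|\le1/R$. By Lemma~\ref{lem:waves} and Sect.~\ref{sec:eval}, each value $F_{R,c}(x_j-y_k)$ is thus reproduced with error $\Oh(n^32^{-p}/R)$. Since $n\lesssim p^6N^{1/3}$ and there are $\Oh(N^{1/3})$ pieces, the moduli of these errors add up to $\Oh(p^{18}N^{5/3}2^{-p})$ for each pair $(j,k)$. We choose $p$ such that this is at most $\varepsilon\|A\|_F/(2N)$. This proves the error bound, even with $\varepsilon/2$. The partition of unity in \eqref{eq:split} is nonnegative, and each piece makes at most one contribution to an entry. Hence $\|A^{\mathrm{abs}}\|_F\le\frac32\|A\|_F$, and Remark~\ref{rem:stable} applies.

Finally, an input reaches an output through $\Ot(1)$ stages. Each stage forms linear combinations of at most $(Np)^{\Oh(1)}$ numbers with coefficients bounded by $2^{\Ot(1)}$. For $v\in\{-1,1\}^N$, the size of the state and the amplification of its perturbations are therefore bounded by $2^{\Ot(1)}$. Rounding the state to $\Ot(1)$ bits per entry changes the increments by at most $\varepsilon\|A\|_F/2$ in total. The rounded state and a step counter form the configuration of the finite machine. \qed
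\end{proof}

For the lower bound we fix $\varepsilon\in(0,1)$ and let constants depend on it. We compare the output with $Bv$ for the matrix
\[
B[j,k]:=\bigl(1-\chi(|x_j-y_k|/\delta)\bigr)A[j,k].
\]
By \eqref{eq:frob} we can fix $\delta>0$ such that $\|A-B\|_F\le\frac{1-\varepsilon}2\|A\|_F$ whenever $h\le\delta$. In the following three lemmas we assume $h\le\delta$ and $N\ge3$. The entries of $B$ are $\Oh(1)$, and $\|B\|_F\le\|A\|_F$. Every algorithm of accuracy $\varepsilon$ therefore satisfies
\begin{equation}\label{eq:corr}
|\E\ip{g}{Bv}|\ge\ip{A}{B}_F-\varepsilon\|A\|_F\|B\|_F\ge\tfrac{1-\varepsilon}2\|A\|_F^2 .
\end{equation}
The only further property of the kernel that we need is the next estimate. It follows the idea of Tomas \cite{tomas} to split a kernel into a part of small operator norm and a part with small entries. We set $\Theta:=(N/\kappa)^3$.

\begin{lemma}\label{lem:tomas}
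For every $\tau>0$ there is a Hermitian matrix $E$ with entries of modulus $\Oh(\Theta/\tau)$ such that
\[
\|B^*u\|_2^2\le\tau\|u\|_2^2+u^*Eu\qquad\text{for all }u\in\mathbb{C}^N .
\]
\end{lemma}

\begin{proof}
For $0<R\le1$ let $\Gamma_R[j,j']:=\gamma_R(x_j-x_{j'})$, where
\[
\gamma_R(z):=e^{-|z|/R}\,\frac{\sin(\kappa|z|)}{\kappa|z|},\qquad
\hat\gamma_R(\xi)=\frac{8\pi/R}{\bigl||\xi|^2-(\kappa+i/R)^2\bigr|^2}.
\]
The formula for the Fourier transform follows by taking imaginary parts, since $e^{-|z|/R}f(z)$ has the transform $(|\xi|^2-(\kappa+i/R)^2)^{-1}$.

Let $R\ge1/\kappa$. The denominator of $\hat\gamma_R$ is always at least $4\kappa^2/R^2$, and it is at least $|\xi|^4/4$ if $|\xi|\ge2\kappa$. Hence $\hat\gamma_R\lesssim R\kappa^2(\kappa^2+|\xi|^2)^{-2}$. The right-hand side is the transform of $R\kappa e^{-\kappa|z|}/(8\pi)$. By \eqref{eq:as1} and \eqref{eq:as3}, the matrix with entries $\exp(-\kappa|x_j-x_{j'}|)$ has row sums $\Oh(N/\kappa^3)$. So $\Gamma_R\preceq CNR\kappa^{-2}I$ in the order of Hermitian matrices. Moreover, $|\gamma_1-\gamma_R|\le1/(\kappa R)$. For every $R>0$ we conclude that
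\begin{equation}\label{eq:gamma}
\Gamma_1\preceq CNR\kappa^{-2}I+E_R,\qquad|E_R[j,j']|\le1/(\kappa R),
\end{equation}
where $E_R=\Gamma_1$ for $R<1/\kappa$, $E_R=\Gamma_1-\Gamma_R$ for $1/\kappa\le R\le1$, and $E_R=0$ for $R>1$.

Next we consider $f_1(z):=e^{-|z|}f(z)$ and the balls of radius $\frac12\min\{h,1/\kappa\}$ around the sources. These balls have bounded overlap and volume $\asymp1/N$. The mean of a solution of $\Delta U+(\kappa+i)^2U=0$ over such a ball is $\alpha$ times its value at the center. Here $\alpha$ is an average of $\sin(t)/t$ over complex numbers with $|t|\le1$, so $|\alpha|\ge1/2$. Let $A_1[j,k]$ be $\alpha^{-1}$ times the mean of $f_1(x_j-\cdot)$ over the ball around $y_k$. Then $A_1[j,k]=f_1(x_j-y_k)$ if $|x_j-y_k|\ge\delta$. Jensen's inequality and Plancherel's theorem yield
\begin{equation}\label{eq:A1}
\|A_1^*u\|_2^2\lesssim N\int_{\mathbb{R}^3}\Bigl|\sum_j\bar u_jf_1(x_j-y)\Bigr|^2dy=\frac N{8\pi}\,u^*\Gamma_1u .
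\end{equation}

The function $e^{|z|}(1-\chi(|z|/\delta))\chi(|z|/2)$ is smooth and compactly supported. It can thus be written as $\int\beta(\xi)e^{i\ip{\xi}{z}}d\xi$ with $\int|\beta|=\Oh(1)$. It follows that $B=\int\beta(\xi)U_\xi A_1V_\xi^*\,d\xi$ with diagonal unitary matrices $U_\xi$ and $V_\xi$. By the Cauchy--Schwarz inequality and \eqref{eq:A1},
\[
BB^*\preceq CN\int|\beta(\xi)|\,U_\xi\Gamma_1U_\xi^*\,d\xi .
\]
We insert \eqref{eq:gamma}. Conjugation by $U_\xi$ preserves the moduli of all entries. So $BB^*\preceq C'N^2R\kappa^{-2}I+E$, where $E$ has entries $\Oh(N/(\kappa R))$. It remains to choose $R$ such that $C'N^2R\kappa^{-2}=\tau$. \qed
\end{proof}

A finite machine can select the targets that it updates after seeing the data. To control all selections at once, we combine Maurey's empirical method \cite{carl} with chaining, as is done for sparse vectors in \cite{rudelson}.

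\begin{lemma}\label{lem:net}
Let $\lambda=\ln N$ and $M\ge\lambda$. Let $\mathcal{U}$ be the set of all $u\in\mathbb{C}^N$ with $\|u\|_2\le1$ and at most $K$ nonzero entries. There is a map $\Psi:\mathcal{U}\to\mathcal{U}$ with finite range such that
\[
M\sup_{u\in\mathcal{U}}\|B^*(u-\Psi u)\|_2^2+\E\max_{u\in\mathcal{U}}|\ip{\Psi u}{Bv}|^2\lesssim M^{3/4}(\lambda K\Theta)^{1/2}.
\]
\end{lemma}

\begin{proof}
For $s\in\mathbb{N}$ we set $\tau_s:=(K\Theta)^{1/2}(\lambda/s)^{1/4}$ and take $E$ from Lemma~\ref{lem:tomas} with $\tau=\tau_s$. Every $u\in\mathcal{U}$ is a convex combination of the $4N$ vectors $\pm\sqrt{2K}e_j$ and $\pm i\sqrt{2K}e_j$. Draw $s$ of them independently with the weights of this combination. By Hoeffding's inequality and a union bound over the coordinates, some outcome has an average $\tilde u$ with
\[
\|E(u-\tilde u)\|_\infty\lesssim\frac{\Theta}{\tau_s}\sqrt{K\lambda/s}=\frac{\tau_s}{\sqrt K}.
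\]
Fix one such $\tilde u$ for each $u$. This divides $\mathcal{U}$ into at most $(4N)^s$ classes with a common $\tilde u$. Let $\Psi_s$ map each class to one of its members. The vector $u'=u-\Psi_su$ satisfies $\|u'\|_2\le2$, $\|u'\|_1\le2\sqrt K$ and $\|Eu'\|_\infty\lesssim\tau_s/\sqrt K$. Lemma~\ref{lem:tomas} gives
\begin{equation}\label{eq:net}
\|B^*(u-\Psi_su)\|_2^2\lesssim\tau_s .
\end{equation}

Let $s_*$ be the largest power of two with $s_*\le M/\lambda$, and set $\Psi=\Psi_{s_*}$. Then $M\tau_{s_*}\asymp M^{3/4}(\lambda K\Theta)^{1/2}$, which settles the first term. For the second one we write
\[
\Psi u=\Psi_1u+\sum_{s=2,4,\dots,s_*}(\Psi_su-\Psi_{s/2}u).
\]
The term with index $s$ takes at most $(4N)^{2s}$ values $d$, and each of them satisfies $\|B^*d\|_2^2\lesssim\tau_s$. For $s\ge2$ this follows from \eqref{eq:net}, and for $s=1$ from Lemma~\ref{lem:tomas} and $\|d\|_1\le\sqrt K$. The variables $\ip{B^*d}{v}$ are sub-Gaussian, so the maximum of their moduli has second moment $\Oh(s\lambda\tau_s)$. These bounds grow like $s^{3/4}$. The triangle inequality in $L^2$ therefore gives the total $\Oh(s_*\lambda\tau_{s_*})=\Oh(M\tau_{s_*})$. \qed
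\end{proof}

We now cut a run after every $K$-th update. The $i$-th \emph{phase} produces the vector $g^{(i)}$ of Def.~\ref{def:stable}. Let $r_i$ be the expected number of reads in this phase. In the next estimate, the first term accounts for these reads and the second one for the memory inherited from earlier phases.

\begin{lemma}\label{lem:phase}
Let $\lambda=1$ for a linear scheme and $\lambda=\ln N$ for a finite machine. Then
\[
|\E\ip{g^{(i)}}{Bv}|^2\lesssim\Bigl(\lambda Kr_i+M^{3/4}(\lambda K\Theta)^{1/2}\Bigr)\,\E\|g^{(i)}\|_2^2 .
\]
\end{lemma}

\begin{proof}
For a linear scheme we have $g^{(i)}=Wv$, where $W$ vanishes outside a set $X$ of at most $K$ rows. Moreover, $\E\ip{g^{(i)}}{Bv}=\ip{W}{B}_F$ and $\E\|g^{(i)}\|_2^2=\|W\|_F^2$. The columns that are read during the phase contribute $\Oh(\sqrt{Kr_i})\|W\|_F$, since $B$ has bounded entries. The other columns act only through the state at the start of the phase. They thus span a subspace of $\mathbb{C}^X$ of dimension at most $M$. If $\Pi$ is the orthogonal projection onto this subspace, they contribute at most $\|\Pi B\|_F\|W\|_F$. Lemma~\ref{lem:tomas} gives
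\[
\|\Pi B\|_F^2\le M\tau+\tr(\Pi E)\le M\tau+\sqrt M\,\bigl\|E|_{X\times X}\bigr\|_F\lesssim M\tau+\sqrt M\,K\Theta/\tau .
\]
The choice $\tau=(K\Theta)^{1/2}M^{-1/4}$ proves the claim.

For a finite machine let $Z$ be the configuration at the start of the phase, or the final one if the run has ended earlier. Let $k_1,\dots,k_T$ be the distinct indices read in the phase, in the order of their first reading. Continue this list with the remaining indices $k_{T+1}<\dots<k_N$. Let $\mathcal{F}_t$ be generated by $Z,v_{k_1},\dots,v_{k_t}$. Then $k_t$ and the event $\{t\le T\}$ are determined by $\mathcal{F}_{t-1}$, the vector $g^{(i)}$ is $\mathcal{F}_T$-measurable, and $\E T\le r_i$.

Define the random vector $v^\circ$ by $v^\circ_{k_t}:=\E[v_{k_t}\mid\mathcal{F}_{t-1}]$. We bound it by an entropy argument in the manner of \cite{impagliazzo}. A random sign with mean $b$ has entropy at most $\ln2-b^2/2$. Since $Z$ takes at most $2^M$ values, the chain rule yields
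\[
(N-M)\ln2\le H(v\mid Z)\le N\ln2-\tfrac12\E\|v^\circ\|_2^2 .
\]
Hence $\E\|v^\circ\|_2^2\le2M$.

Split $v-v^\circ=v'+v''$, where $v'$ contains the entries $k_1,\dots,k_T$. Optional stopping shows $\E[v''\mid\mathcal{F}_T]=0$. The vector $Bv'$ is the sum of the martingale differences
\[
d_t=\mathbf{1}_{\{t\le T\}}(v_{k_t}-v^\circ_{k_t})Be_{k_t},\qquad\|d_t\|_\infty\lesssim\mathbf{1}_{\{t\le T\}} .
\]
Real martingale differences satisfy $\E\|\sum_td_t\|_q^2\le(q-1)\sum_t\E\|d_t\|_q^2$ for $q\ge2$, see \cite[Sect.~2]{pinelis}. We apply this to the real and imaginary parts with $q=2+\lambda$. For this $q$ the norms $\|\cdot\|_q$ and $\|\cdot\|_\infty$ differ by a factor of at most $e$, so $\E\|Bv'\|_\infty^2\lesssim\lambda r_i$.

Finally, write $g^{(i)}=\|g^{(i)}\|_2\,u$ with $u\in\mathcal{U}$, where $u=0$ if $g^{(i)}=0$, and let $u'=u-\Psi u$. These vectors are $\mathcal{F}_T$-measurable. The term containing $v''$ therefore has mean zero, and
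\[
\E\ip{g^{(i)}}{Bv}=\E\Bigl[\|g^{(i)}\|_2\bigl(\ip{\Psi u}{Bv}+\ip{B^*u'}{v^\circ}+\ip{u'}{Bv'}\bigr)\Bigr].
\]
By Lemma~\ref{lem:net}, the first two inner products have second moments $\Oh(M^{3/4}(\lambda K\Theta)^{1/2})$. The third one has second moment $\Oh(\lambda Kr_i)$, since $\|u'\|_1\le2\sqrt K$. The Cauchy--Schwarz inequality completes the proof. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:as1}--\eqref{eq:as3} and let $0<\varepsilon<1$. There is a constant $c_{\mathrm{L}}>0$, depending only on $\varepsilon$, $n_{\max}$, $c_{\mathrm{sep}}$ and $c_{\mathrm{geo}}$, such that every $\Lambda$-stable algorithm of accuracy $\varepsilon$, type $(\rho,\omega)$ and memory $M$ satisfies
\begin{equation}\label{eq:lower}
\rho\,\omega^2M^{3/2}\ge\frac{c_{\mathrm{L}}\,\kappa^3}{\Lambda^6\lambda^2}.
\end{equation}
Here $\lambda=1$ for linear schemes and $\lambda=\ln N$ for finite machines. Every write-once algorithm of accuracy $\varepsilon$ satisfies \eqref{eq:lower} with $\omega=1$ and $\Lambda=2$.
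\end{theorem}

\begin{proof}
If $N$ is bounded, then so is $\kappa$, and \eqref{eq:lower} is trivial. So we may assume $h\le\delta$ and $N\ge3$. For $1\le K\le N$ at most $2\omega N/K$ phases contain an update, and $\sum_ir_i\le\rho N$. We sum the bounds of Lemma~\ref{lem:phase} by the Cauchy--Schwarz inequality. Together with stability, \eqref{eq:corr} and \eqref{eq:frob}, this gives
\[
N^2\le C_1\Lambda^2\Bigl(\lambda K\rho N+\omega NM^{3/4}(\lambda\Theta/K)^{1/2}\Bigr)
\]
with a constant $C_1\ge1$. Let $K=\lfloor N/(2C_1\Lambda^2\lambda\rho)\rfloor$. If $K=0$, then $\Lambda^2\lambda\rho\gtrsim N\gtrsim\kappa^3$, which implies \eqref{eq:lower}. Otherwise the first term on the right is at most $N^2/2$, and $K\asymp N/(\Lambda^2\lambda\rho)$. We absorb that term, divide by $N$ and square to obtain
\[
N^2\lesssim\Lambda^4\omega^2M^{3/2}\,\frac{\lambda\Theta}{K}\lesssim\Lambda^6\lambda^2\rho\,\omega^2M^{3/2}\,\frac{N^2}{\kappa^3}.
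\]
This is \eqref{eq:lower}. The last assertion follows from Remark~\ref{rem:stable}. \qed
\end{proof}

We can now answer the question from the introduction. In the following statement, types, costs and memory are understood up to constant factors and fixed powers of $\log N$.

\begin{theorem}\label{thm:summary}
Assume \eqref{eq:as1}--\eqref{eq:as3} and fix an accuracy $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] The least cost of a write-once algorithm with memory $M$ is $N(1+\kappa^3M^{-3/2})$.
\item[(ii)] The least cost of a $2$-stable algorithm with memory $M$ is $N(1+\kappa M^{-1/2})$.
\item[(iii)] A linear scheme of type $(\rho,\omega)$ and memory $M$ that is $2$-stable together with its transpose exists if and only if \eqref{eq:main} holds. For $\omega\le\rho$ the same criterion applies to $2$-stable finite machines.
\end{enumerate}
Parts (i) and (ii) hold in both models. In all three parts the upper bounds remain valid if all operations are counted.
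\end{theorem}

\begin{proof}
The lower bounds in (i), in (ii), and in (iii) for $\omega\le\rho$ follow from Thm.~\ref{thm:lower}, where (ii) uses $(\rho+\omega)^3\ge\rho\omega^2$. For $\omega>\rho$ we apply that theorem to the transposed scheme. This is possible because $A^T$ is the matrix \eqref{eq:A} with the point sets exchanged.

For the upper bounds we use Thm.~\ref{thm:upper} with $m=\min\{\sqrt M,\kappa\}$. We take $w=1$ for (i) and $w=\kappa/m$ for (ii). For (iii) with $\omega\le\rho$ let $w=\min\{\omega,\kappa/m\}$. If $w=\kappa/m$, then $\kappa^3m^{-3}w^{-2}=w\le\rho$. Otherwise $w=\omega$ and $m=\sqrt M$, and \eqref{eq:main} gives $\kappa^3m^{-3}w^{-2}\le\rho$. In both cases \eqref{eq:type} is the required bound. For $\omega>\rho$ we exchange reads and updates. \qed
\end{proof}

\section{An Example}\label{sec:example}
The test problem of \cite[Sect.~4]{ow} uses a tensor grid of $N=8^k$ points, $k\ge3$, as both sources and targets. After scaling to the unit cube, each cell contains one point and $\kappa=0.2\,N^{1/3}$. Hence \eqref{eq:as1}--\eqref{eq:as3} hold with $n_{\max}=c_{\mathrm{sep}}=1$. Table~\ref{tab:costs} lists the costs given by Thm.~\ref{thm:summary}.

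\begin{table}[ht]
\caption{Optimal costs for $\kappa\asymp N^{1/3}$ and fixed accuracy, up to logarithmic factors in cost and memory.}\label{tab:costs}
\centering
\setlength{\tabcolsep}{9pt}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cccc}
memory $M$ & $1$ & $N^{1/3}$ & $N^{1/2}$ & $N^{2/3}$\\
\hline
write-once output & $N^2$ & $N^{3/2}$ & $N^{5/4}$ & $N$\\
stably accumulated output & $N^{4/3}$ & $N^{7/6}$ & $N^{13/12}$ & $N$
\end{tabular}
\end{table}

Up to logarithms, the memory that \cite[Thm.~3]{ow} allows for the coupling matrices alone is thus enough for the entire multiplication in almost linear time. No smaller power of $N$ suffices for a write-once or stable algorithm. At the other end, direct summation is essentially optimal for a write-once output and polylogarithmic memory, even if a relative error of $99\,\%$ is accepted.

These statements are asymptotic. We have not implemented Alg.~\ref{alg:main} or optimized its logarithmic factors. We also do not know whether stability can be dropped for an accumulated output. A factorization $A\approx UV$ gives a linear scheme with $M=1$ and one access per nonzero entry of $U$ and $V$. Dropping stability would therefore require a lower bound of order $N^{4/3}$, up to logarithms, for the number of nonzero entries in such factorizations with unrestricted coefficients.

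\end{document}
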